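# The Price of Removing Ratio Bias: A Sharp Tracker–Batch Trade-off for Likelihood-Free Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated maximum likelihood seeks the zero of a sum of $T$ ratios whose numerators and denominators are observed with noise. Li, Lin and Peng remove the resulting bias by running $Td$ auxiliary recursions, or *trackers*, alongside the $d$-dimensional parameter. We ask how many trackers are needed when each iteration uses $N$ simulation runs. The answer is exactly $\lceil T/N\rceil-1$, in every dimension. With this many, a single-time-scale algorithm converges to the maximum likelihood estimate with mean square error $O(1/k)$. With fewer, every stochastic approximation scheme with a nondegenerate limit is biased for almost every member of a Gaussian location family. We also determine the minimax bias of stationary points. For a scalar parameter, $m$ trackers, and likelihood values within a factor $\kappa$ of each other, it is
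$$\Big(1-\frac{(m+1)N}{T}\Big)_+\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{N+o(N)},$$
uniformly in $m$ and $T$.

## 1 Introduction

Many stochastic models are easy to simulate but have no tractable likelihood. For a wide class of them, one simulation run gives unbiased estimators of the density and its gradient at all $T$ observations. The score is a sum of $T$ ratios of these quantities, so substituting averages over $N$ runs gives a biased update direction.

Li, Lin and Peng (2024) bound the limiting error of this plug-in method by $O(N^{-1/2})$. Their nested multi-time-scale (NMTS) algorithm removes the error for every fixed $N$ by tracking each ratio with its own stochastic approximation (SA) recursion. A problem in $d$ unknowns thus becomes a dynamical system in $d+Td$ variables, however large the batch is.

This paper asks how much of that enlargement is necessary. With $m$ trackers and batch size $N$, can ratio bias be removed, and if not, how small can it be made?

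Lower bounds for estimating the score do not settle this. An SA scheme only needs a vector field with the right zero. For example, when $T=1$ it can discard the denominator. Trackers also depend on the entire history, so their limits need not be polynomials in the simulation law. Our lower bounds therefore study the set of models for which a given state is stationary. This set is cut out by a few equations of degree $N$, and we show that it contains whole lines or circles of models along which the maximum likelihood estimate (MLE) moves.

There are three contributions.

- **An exact threshold.** Ratio bias can be removed if and only if $(m+1)N\ge T$. In particular, batch size $T$ is necessary and sufficient without trackers. For $N=d=1$, NMTS uses only one tracker more than is necessary.
- **The minimax bias below the threshold.** The bias decays exponentially in $N$, and we identify the exponent. Trackers do not improve it: up to factors $e^{o(N)}$, they reduce the bias only linearly.
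- **An algorithm that attains both.** It uses one time scale and never divides by an estimator. A variant with $O(T/N)$ trackers has second moments bounded independently of $T$ and $N$.

Section 2 discusses earlier work, and Section 3 defines the schemes and the algorithm. Section 4 states the results, Section 5 extends the algorithm, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Works

**Ratio bias.** Peng et al. (2020) combined generalized likelihood ratio (GLR) estimators with the plug-in recursion. Bias of this kind can be reduced by analytical corrections (Kristensen and Salanié, 2017) or by extrapolation (He and Kasiviswanathan, 2023). Truncated Neumann series give geometrically small bias (Ghadimi and Wang, 2018), and the Chebyshev acceleration that we use is classical. Random truncation (Chopin et al., 2024) and exact conditional sampling (Lee et al., 2026) give unbiased scores, but have no deterministic bound on the runs per update.

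The mean of an $N$-sample statistic is a polynomial of degree at most $N$ in the sampling law (Halmos, 1946). Mohri et al. (2026) use this to find the minimax bias of a logarithmic reward. Such bounds concern a prescribed function. Ours concern the stationary points of an arbitrary update rule with memory.

**Tracking algorithms.** NMTS, its extension by Li and Peng (2025), and the compositional method of Wang and Yang (2022) keep a running estimate for every term. Wang and Yang (2023) prove lower bounds for compositional problems, but these count oracle calls rather than trackers. We know of no earlier result that determines the number of trackers, or the bias that remains with too few.

**Techniques.** Product estimators are standard; see Lee et al. (2019). Clearing denominators to preserve a sign is the device of Beigel et al. (1995). Our convergence proof follows the single-time-scale analysis of Shen and Chen (2022), and our variance control adapts the robust polynomials of Sherstov (2013). The lower bounds use two classical tools: degree modulo a prime, as in Borsuk–Ulam theory (Bárány et al., 1981; Dold, 1983), and the dimension count for lines through a point of a variety.

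## 3 Problem Setting and Algorithm Design

### 3.1 Maximum Likelihood Estimation

Fix data $Y_1,\dots,Y_T$ and a compact convex set $\Theta\subset\mathbb R^d$. Write
$$p_t(\theta)=p(Y_t;\theta),\qquad \ell(\theta)=\frac1T\sum_{t=1}^T\log p_t(\theta),\qquad \hat\theta=\arg\max_\Theta\ell .$$
A *run* at $\theta$ returns a random vector $G=(G_{1,t},G_{2,t})_{t\le T}$ with
$$\mathbb E\,G_{1,t}=\nabla p_t(\theta),\qquad \mathbb E\,G_{2,t}=p_t(\theta).$$
As with GLR estimators, its components may be dependent and of either sign. A *problem* consists of the functions $p_t$ and the laws of $G$.

We suppose that positive lower and upper bounds on the $p_t$ are known. After rescaling, $1\le p_t\le\kappa$ on $\Theta$, where $\kappa>1$. Set
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Definition 1.** An *$(m,N)$-scheme* has state $z=(\theta,w)\in K=\Theta\times W$, where $W\subset\mathbb R^m$ is a compact box, and iterates
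$$z_{k+1}=\Pi_K\big(z_k+\Gamma_k\,\Phi(z_k;G^1,\dots,G^N)\big).$$
Here $G^1,\dots,G^N$ are fresh independent runs at $\theta_k$, and $\Pi_K$ is the projection onto $K$. The deterministic diagonal matrix $\Gamma_k$ holds one positive step size for $\theta$ and one for each tracker. Each step-size sequence has infinite sum and finite sum of squares.

The *mean field* is $F(z)=\mathbb E\,\Phi(z;G^1,\dots,G^N)$. A state is *stationary* if $\Pi_K(z+F(z))=z$. It is *nondegenerate* if it is interior to $K$ and $\partial_zF$ is invertible there.

The definition allows any number of time scales, and the stationary points do not depend on them. NMTS is a $(Td,N)$-scheme once its trackers are confined to a sufficiently large box.

### 3.2 The Block Algorithm

The algorithm clears denominators within blocks of $N$ observations. Trackers are used only to restore the relative weights of the blocks.

By leaving surplus trackers unused, we may assume $mN<T$. Split the observations into blocks $S_1,\dots,S_m$ of size $N$ and a remainder $S_0$. For a block $S_j=\{t_1,\dots,t_n\}$ with $n\le N$, define
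$$\hat P_j=\prod_{i=1}^nG^i_{2,t_i},\qquad \hat Q_j=\sum_{i=1}^nG^i_{1,t_i}\prod_{l\ne i}G^l_{2,t_l}.\tag{1}$$
If $(m+1)N\ge T$, this covers $S_0$ as well. Otherwise, let $\nu_i=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\frac{(2i-1)\pi}{2N}$ and define
$$\hat P_0=1,\qquad \hat Q_0=\sum_{t\in S_0}\sum_{i=1}^N\frac{G^i_{1,t}}{\nu_i}\prod_{l<i}\Big(1-\frac{G^l_{2,t}}{\nu_l}\Big).\tag{2}$$

**Algorithm 1 (Block SA for MLE).**

1. Input: $\theta_0\in\Theta$, $w_0\in W=[0,2\kappa^N]^m$, step sizes $\beta_k$, and a constant $\gamma>0$.
2. For $k=0,1,\dots$, make $N$ runs at $\theta_k$, form $(\hat P_j,\hat Q_j)_{j=0}^m$, and set
$$w_{k+1}=\Pi_W\Big(w_k+\gamma\beta_k\big(\hat P_0-w_{k,j}\hat P_j\big)_{j=1}^m\Big),\qquad
\theta_{k+1}=\Pi_\Theta\Big(\theta_k+\frac{\beta_k}T\Big(\hat Q_0+\sum_{j=1}^mw_{k,j}\hat Q_j\Big)\Big).$$

## 4 Theoretical Results

We work under conditions of the same kind as those in the rate analysis of Li, Lin and Peng (2024).

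**Assumption 2.** The following hold on $\Theta$.

1. Each $p_t$ is twice continuously differentiable, $1\le p_t\le\kappa$, and $\|\nabla\log p_t\|\le L$.
2. $\nabla^2\ell\preceq-\mu I$ for some $\mu>0$, and $\hat\theta$ is interior to $\Theta$.
3. $\mathbb E\|G_{1,t}\|^2\le\sigma^2$ and $\mathbb E\,G_{2,t}^2\le\sigma^2$.

### 4.1 Convergence of the Block Algorithm

Put $\delta=0$ if $(m+1)N\ge T$, and otherwise put
$$\delta=\frac{2L}{\mu}\Big(1-\frac{mN}T\Big)\rho^N .$$

**Theorem 3.** *Under Assumption 2, every stationary point of Algorithm 1 satisfies $\|\theta-\hat\theta\|\le\delta$. If $\gamma$ is sufficiently large and $\beta_k=\beta_0/(k+1)$ with $\beta_0>1/\mu$, then from any initial state*
$$\mathbb E\|\theta_k-\hat\theta\|^2\le3\delta^2+O(1/k).$$
*If also $(m+1)N\ge T$, then $z_k$ converges almost surely to a nondegenerate stationary point with $\theta=\hat\theta$.*

For $T=100$ and $d=1$, NMTS keeps 100 trackers at every batch size. Algorithm 1 keeps nine at $N=10$ and none at $N=100$. The required $\gamma$ and the constant in $O(1/k)$ can grow exponentially with $N$. Section 5 addresses the growth of the second moments.

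### 4.2 Minimax Ratio Bias

Let $\mathcal P$ be the class of problems on $\Theta=[-1,1]$ that satisfy Assumption 2 for some $L$ and $\mu$ with $L\le2\mu$, and have $|G_{1,t}|,|G_{2,t}|\le2\kappa$. Define
$$B(m,N,T)=\inf_{\text{schemes}}\ \sup_{\mathcal P}\ \sup_{(\theta,w)\text{ stationary}}|\theta-\hat\theta|,$$
where the infimum is over all $(m,N)$-schemes with continuous $\Phi$. For a scheme that converges to a unique stationary point, the innermost quantity is its limiting error.

**Theorem 4.** *If $(m+1)N\ge T$, then $B(m,N,T)=0$. Otherwise, with $q$ the least prime greater than $N$,*
$$\frac1{6\kappa}\Big(1-\frac{(m+1)N}T\Big)\rho^{\,q-1}\ \le\ B(m,N,T)\ \le\ 4\Big(1-\frac{mN}T\Big)\rho^N .$$

When $(m+1)N<T$, we have $T-mN\le(N+1)\big(T-(m+1)N\big)$. Also $q=N+o(N)$ by the prime number theorem. Hence, for fixed $\kappa$ and uniformly in $m$ and $T$,
$$B(m,N,T)=\Big(1-\frac{(m+1)N}T\Big)_+\rho^{\,N+o(N)}.$$
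If $N+1$ is prime and $(m+1)N\le T/2$, the two bounds differ by a factor of at most $48\kappa$.

The lower bound has three steps. (i) We construct circles of problems along which every mean field is a trigonometric polynomial of degree at most $N$. (ii) A topological lemma selects one circle and one state that is stationary for every problem on it. (iii) The $q$th Fourier coefficients of the $T$ ratios cannot cancel, so the MLE moves along that circle.

### 4.3 Necessity for Almost Every Model

Theorem 4 concerns the worst problem and the worst stationary point, which might be unstable. The next result shows that exactness also fails for typical problems, at every nondegenerate stationary point, and in every dimension.

Consider
$$Y=\theta+X_1+X_2e_1,\qquad X_1\sim\mathcal N(0,I_d).\tag{3}$$
The independent input $X_2$ takes $J\ge2T$ distinct values $\xi_j\in[-\frac12,\frac12]$ with positive probabilities $\pi_j$. The vector $\pi$ is accessible only through simulation. Fix any data with distinct first coordinates, and let $\Theta$ be the unit ball around their mean $\bar Y$.

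Here $\nabla^2\ell\preceq-\frac34I$ and $\|\hat\theta-\bar Y\|\le\frac12$. The Gaussian conditional density given $X_2$ and its gradient are bounded unbiased estimators. Assumption 2 therefore holds after rescaling, uniformly in $\pi$. For $d=1$, one can also use the GLR estimators $(1-X_1^2)\mathbf 1\{Y\le Y_t\}$ and $-X_1\mathbf 1\{Y\le Y_t\}$. To cover all such choices, we let $\Phi$ depend arbitrarily on the raw inputs of the $N$ runs.

**Theorem 5.** *Let $(m+1)N<T$. Consider an $(m,N)$-scheme for (3) such that, for each $\pi$, the second moment of $\Phi$ is bounded on $K$ and $F$ is continuously differentiable in the interior of $K$. For Lebesgue-almost every $\pi$:*

1. *No nondegenerate stationary point has $\theta=\hat\theta$.*
2. *For every initial state and every choice of step sizes, the probability that $z_k$ converges to a nondegenerate state with $\theta=\hat\theta$ is zero.*

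Nondegeneracy is a standard hypothesis in SA central limit theorems, and it holds for NMTS. Theorems 3 and 5 together answer our question.

**Corollary 6.** *Among such schemes, the least number of trackers that allows almost sure convergence to a nondegenerate state with $\theta=\hat\theta$, for every $\pi$, is $\lceil T/N\rceil-1$. This holds for all $d$, $N$ and $T$.*

## 5 Extension: Variance Control and Posterior Density Estimation

The products in (1) can have exponentially large variance. This can be avoided by shortening the blocks by a factor that depends only on $\sigma$. Write $\|\cdot\|_2$ for the $\mathbb L^2$ norm.

**Proposition 7.** *Under Assumption 2, let $S$ be a block of $n\le N/(16\sigma^2)$ observations. There are estimators $\hat P,\hat Q$ based on $N$ runs such that $\mathbb E\hat P$ is a polynomial in the $p_t$, and*
$$\mathbb E\hat Q=\mathbb E\hat P\sum_{t\in S}\nabla\log p_t,\qquad \|\hat P-1\|_2\le\frac1{128},\qquad \|\hat Q\|_2\le4\sigma n .$$

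For $N\ge16\sigma^2$, take blocks of size at most $n=\lfloor N/(16\sigma^2)\rfloor$, use $(2\hat P,2\hat Q)$ in place of (1), and let $W=[0,2]^m$. The proof of Theorem 3 applies unchanged with $\delta=0$. The resulting algorithm is exact, has $\lceil T/n\rceil-1$ trackers, and its parameter direction has $\mathbb L^2$ norm at most $16\sigma$.

For posterior density estimation, Li, Lin and Peng (2024) fix $M$ outer samples and use the same $N$ inner runs for all of them. Their objective, divided by $T$, is an average of $MT$ log-likelihood terms plus a known smooth function $R$ of the variational parameter. Adding $\hat P_0\nabla R$ to the parameter direction in Algorithm 1 preserves identity (4) below, with $\ell$ now denoting this objective. Under Assumption 2, Theorem 3 then gives exact convergence to its maximizer with $\lceil MT/N\rceil-1$ trackers in place of $MTd$.

## 6 Conclusion

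An SA scheme can remove ratio bias exactly when $(m+1)N\ge T$. Below this threshold, the minimax bias decays at the Chebyshev rate in $N$, and trackers do not change that rate. The results are theoretical and concern a fixed batch size. We have not compared finite-horizon performance with NMTS. It remains open whether $q-1$ can be replaced by $N$ in Theorem 4 when $N+1$ is composite, and what the sharp quantitative bound is for $d>1$.

# Appendix

## A Proof of Convergence

**Proof of Theorem 3.** Write $P_j=\mathbb E\hat P_j$ and $Q_j=\mathbb E\hat Q_j$. For (1), independence of the runs gives
$$P_j=\prod_{t\in S_j}p_t\ge1,\qquad Q_j=P_j\sum_{t\in S_j}\nabla\log p_t .$$
For (2), let $\chi(b)=\prod_{i}(1-b/\nu_i)$. This is the Chebyshev polynomial of $[1,\kappa]$ normalized by $\chi(0)=1$, so $|\chi|\le2/(\rho^N+\rho^{-N})\le2\rho^N$ on that interval. Telescoping gives
$$Q_0=\sum_{t\in S_0}\big(1-\chi(p_t)\big)\nabla\log p_t .$$

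In both cases, $w_j^*(\theta)=P_0/P_j$ defines a $C^2$ map into the interior of $W$, and
$$F_{w_j}=-P_j(w_j-w^*_j),\qquad F_\theta=P_0\nabla\ell-e+\frac1T\sum_{j=1}^m(w_j-w_j^*)Q_j .\tag{4}$$
Here $e=0$ in the first case and $e=T^{-1}\sum_{t\in S_0}\chi(p_t)\nabla\log p_t$ in the second. Thus $\|e\|\le\mu\delta$.

A stationary point has $w=w^*(\theta)$ and $\langle F_\theta,\hat\theta-\theta\rangle\le0$. Strong concavity gives $\mu\|\theta-\hat\theta\|^2\le\mu\delta\|\theta-\hat\theta\|$, which proves the first claim.

Let $x_k=\|\theta_k-\hat\theta\|$ and $y_k=\|w_k-w^*(\theta_k)\|$, and let $\mathbb E_k$ be expectation given the past. Constants $C$ below do not depend on $\gamma$, while the deterministic $O(\beta_k^2)$ terms may. The update directions have bounded second moments. By (4) and nonexpansiveness of the projection,
$$\mathbb E_kx_{k+1}^2\le x_k^2+2\beta_k\big(-\mu x_k^2+\mu\delta x_k+Cx_ky_k\big)+O(\beta_k^2).\tag{5}$$

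Let $H_k$ be the parameter direction and $\Delta_k=\theta_{k+1}-\theta_k$. Then $\|\Delta_k-\beta_kH_k\|\le\beta_k\|H_k\|$, and the left side vanishes unless $x_k+\beta_k\|H_k\|\ge r_0:=\operatorname{dist}(\hat\theta,\partial\Theta)$. It is therefore at most $\beta_k\|H_k\|(x_k+\beta_k\|H_k\|)/r_0$. Together with (4), this gives
$$\|\mathbb E_k\Delta_k\|\le C\beta_k(x_k+y_k+\delta)+O(\beta_k^2).$$
By Taylor's theorem, the same bound holds for $\|\mathbb E_k[w^*(\theta_{k+1})-w^*(\theta_k)]\|$. Since $w^*(\theta_{k+1})\in W$, projection onto $W$ cannot increase the distance to it. Expanding the square yields
$$\mathbb E_ky_{k+1}^2\le(1-2\gamma\beta_k)y_k^2+C\beta_ky_k(x_k+y_k+\delta)+O(\beta_k^2).\tag{6}$$

Add (5) and (6), and use
$$2\mu\delta x\le\tfrac\mu2x^2+2\mu\delta^2,\qquad Cy(x+\delta)\le\tfrac\mu2x^2+\mu\delta^2+C'y^2 .$$
For sufficiently large $\gamma$, the sum $V_k=x_k^2+y_k^2$ satisfies
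$$\mathbb E_kV_{k+1}\le(1-\mu\beta_k)V_k+3\mu\beta_k\delta^2+O(\beta_k^2).$$
Since $\mu\beta_0>1$, induction gives $\mathbb EV_k\le3\delta^2+O(1/k)$.

If $\delta=0$, supermartingale convergence shows that almost surely $V_k$ converges and $\sum_k\beta_kV_k<\infty$. Hence $V_k\to0$. In the coordinates $(\theta,w-w^*(\theta))$, the Jacobian of (4) at the limit is block triangular, with diagonal blocks $P_0\nabla^2\ell$ and $-\operatorname{diag}(P_j)$. It is therefore invertible. ∎

## B Proof of the Minimax Bound

The following lemma combines Brouwer's theorem with the Borsuk–Ulam theorem for a cyclic group of prime order.

**Lemma 8.** *Let $q$ be prime, $\omega=e^{2\pi i/q}$, and $j_1,\dots,j_n\in\{1,\dots,q-1\}$. Let $K\subset\mathbb R^r$ be nonempty, compact and convex, and let $\mathbb S$ be the unit sphere of $\mathbb C^{n+1}$. Suppose $f:K\times\mathbb S\to K$ and $g:K\times\mathbb S\to\mathbb C^n$ are continuous, with*
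$$f(z,\omega v)=f(z,v),\qquad g_a(z,\omega v)=\omega^{j_a}g_a(z,v).$$
*Then $f(z,v)=z$ and $g(z,v)=0$ for some $(z,v)$.*

*Proof.* Suppose not. Extend $f$ and $g$ to $z\in\mathbb R^r$ and $v\ne0$ by evaluating them at $(\Pi_Kz,v/|v|)$. Fix $z_0\in K$ and an open ball $O\supset K$, put $j_{n+1}=1$, and define
$$\Psi_0=\big(z-z_0,\ v_1^{j_1},\dots,v_{n+1}^{j_{n+1}}\big),\qquad \Psi_1=(z-f,\ g,\ 0).$$
On $\bar O\times\{|v|\le2\}$, let $\Psi=\Psi_0$ for $|v|\le1$ and $\Psi=(2-|v|)\Psi_0+(|v|-1)\Psi_1$ otherwise. The first component of $\Psi$ is $z$ minus a point of $K$, so every zero has $z\in K$. There are no zeros with $|v|=1$, and by supposition none with $|v|=2$.

The image of the boundary of $O\times\{|v|<2\}$ misses the ray $\{(0,0,s):s\ge0\}$. The Brouwer degree at $0$ on this domain is therefore zero. On $O\times\{|v|<1\}$ the degree is $\prod_aj_a$. By additivity, the degree on $\Omega=O\times\{1<|v|<2\}$ is $-\prod_aj_a$, which is not divisible by $q$.

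On the other hand, $\Psi(z,\omega v)=R\Psi(z,v)$ with $R=\operatorname{diag}(I_r,\omega^{j_1},\dots,\omega^{j_{n+1}})$. Approximate $\Psi$ uniformly on $\bar\Omega$ by a smooth map, and average over the group to retain this symmetry. Then add the map
$$\Big(c_0,\ \sum_lc_{1,l}v_l^{j_1},\ \dots,\ \sum_lc_{n+1,l}v_l^{j_{n+1}}\Big),\qquad c_0\in\mathbb R^r,\ c_{a,l}\in\mathbb C,$$
which has the same symmetry. Since $v\ne0$, it is surjective as a linear function of $c$. By the parametric Sard theorem, $0$ is a regular value of the sum for some arbitrarily small $c$.

Small changes preserve the degree. The zeros now form orbits of size $q$. The Jacobian has constant sign on each orbit, because both group actions preserve orientation. So the degree on $\Omega$ is divisible by $q$, a contradiction. ∎

**Proof of Theorem 4.** Theorem 3 gives the upper bounds. For the lower bound, fix a scheme with $n:=(m+1)N<T$.

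*Step 1: circles of problems.* Fix $\kappa'\in(1,\kappa)$ and $\eta\in(0,\frac14)$, and put
$$c=\frac{\kappa'+1}2,\qquad h=\frac{\kappa'-1}2,\qquad A(\theta)=\frac{e^{\eta(1-\theta^2)}}{1-2\eta}.$$
For $\vartheta\in[-1,1]$, $\zeta\in\mathbb C^T$ with all $|\zeta_t|\le1$, and $x\in\mathbb C$, define
$$\psi_t(\theta;x)=A(\theta)\Big[c-h\operatorname{Re}(\zeta_tx)+\eta(\theta-\vartheta)\operatorname{Re}\big(\bar\zeta_t^{\,q-1}x\big)\Big].$$
In the problem $(\vartheta,\zeta,\phi)$, a run draws an angle $U$ with density $(1+\cos(u-\phi))/(2\pi)$ and returns
$$G_{2,t}=\psi_t(\theta;2e^{iU}),\qquad G_{1,t}=\partial_\theta\psi_t(\theta;2e^{iU}).$$
Since $\mathbb E[2e^{iU}]=e^{i\phi}$, these are unbiased for $p_t=\psi_t(\cdot\,;e^{i\phi})$ and $p_t'$. The $p_t$ are values of a family of densities: place narrow bumps of these heights at distinct points $Y_t$, and put the remaining mass elsewhere.

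For $x=e^{i\phi}$, the bracket lies in $[1-2\eta,\kappa'+2\eta]$. We can thus choose $\eta$, depending only on $\kappa$ and $\kappa'$, so that $1\le p_t\le\kappa$ and $|G_{1,t}|,|G_{2,t}|\le2\kappa$. Moreover,
$$(\log p_t)'=\eta(r_t-2\theta),\qquad(\log p_t)''=-2\eta-\eta^2r_t^2\in[-3\eta,-2\eta],\tag{7}$$
where $r_t$ is $\operatorname{Re}(\bar\zeta_t^{\,q-1}e^{i\phi})$ divided by the bracket, so that $|r_t|<2$. Hence $\ell'(-1)>0>\ell'(1)$, and the problem lies in $\mathcal P$ with $\mu=2\eta$ and $L=4\eta$.

*Step 2: a state that is stationary on a whole circle.* For $v\in\mathbb S\subset\mathbb C^{n+1}$ and $t=1,\dots,T$, let $y_t(v)=\sum_{a=0}^nv_{a+1}t^a$. At most $n$ of these numbers vanish. Their $(n+1)$th smallest modulus $y_*(v)$ is therefore positive, and it is continuous in $v$. Set
$$\zeta_t(v)=\frac{y_t(v)}{\max\{|y_t(v)|,\,y_*(v)\}}.$$
Then $\zeta$ is continuous, $\zeta(\omega v)=\omega\zeta(v)$, and at least $T-n$ of its coordinates have modulus one.

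Given $z=(\vartheta,w)$, evaluate the mean field at $z$ in the problem $(\vartheta,\zeta(v),\phi)$. The angle $\phi$ enters only through the joint density of the $N$ draws. The result is a real trigonometric polynomial
$$\sum_{|j|\le N}F_j(z,v)e^{ij\phi},\qquad F_j\in\mathbb C^{m+1},\quad F_{-j}=\overline{F_j}.$$
Its coefficients are continuous because $\Phi$ is.

Since $\bar\omega^{\,q-1}=\omega$, replacing $\zeta$ by $\omega\zeta$ in $\psi_t$ has the same effect as replacing $x$ by $\omega x$. This shifts $\phi$ by $2\pi/q$, so $F_j(z,\omega v)=\omega^jF_j(z,v)$. As $N<q$, Lemma 8 applies to
$$f=\Pi_K(z+F_0),\qquad g=(F_1,\dots,F_N)\in\mathbb C^n .$$
It gives $v$ and $z=(\vartheta,w)$ such that $z$ is stationary in the problem $(\vartheta,\zeta(v),\phi)$ for every $\phi$.

*Step 3: the MLE moves.* By (7), $\ell'(\vartheta)=\eta\big(s(\phi)-2\vartheta\big)$, where
$$s(\phi)=\frac1T\sum_{t=1}^T\frac{\operatorname{Re}(\bar\zeta_t^{\,q-1}e^{i\phi})}{c-h\operatorname{Re}(\zeta_te^{i\phi})}.$$
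Write $\zeta_t=\tau e^{i\alpha}$ with $0\le\tau\le1$, and let $D=\sqrt{c^2-h^2\tau^2}$ and $\lambda=h\tau/(c+D)<1$. The Poisson kernel expansion reads
$$\frac1{c-h\tau\cos(\phi+\alpha)}=\frac1D\sum_{j\in\mathbb Z}\lambda^{|j|}e^{ij(\phi+\alpha)}.$$
The coefficient of $e^{iq\phi}$ in the $t$th ratio is therefore
$$\frac{(\tau\lambda)^{q-1}}{2D}\big(1+\lambda^2e^{2iq\alpha}\big),$$
whose real part is nonnegative. When $\tau=1$, we have $D=\sqrt{\kappa'}$ and $\lambda=\rho':=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. The real part is then at least
$$\frac{2(\rho')^{q-1}}{(\sqrt{\kappa'}+1)^2}\ge\frac{(\rho')^{q-1}}{2\kappa}.$$

A Fourier coefficient is bounded by the supremum norm. So for some $\phi$,
$$|s(\phi)-2\vartheta|\ge\Big(1-\frac nT\Big)\frac{(\rho')^{q-1}}{2\kappa}.$$
In that problem, (7) gives $|\vartheta-\hat\theta|\ge|\ell'(\vartheta)|/(3\eta)=|s(\phi)-2\vartheta|/3$. Letting $\kappa'\uparrow\kappa$ completes the proof. ∎

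## C Proof of Necessity for Almost Every Model

**Lemma 9.** *Let $a_1,b_1,\dots,a_T,b_T$ be linearly independent linear forms on $\mathbb C^J$, let $S=\sum_ta_t/b_t$, and suppose that $b_t(\pi_0)\ne0$ for all $t$. Let $f_1,\dots,f_r$ be polynomials of degree at most $N$ that vanish at $\pi_0$. If $S$ vanishes at all their common complex zeros near $\pi_0$, then $rN\ge T$.*

*Proof.* Let $\mathcal C$ be the set of $v\in\mathbb C^J$ such that $f_i(\pi_0+sv)=0$ for all $i$ and all $s\in\mathbb C$. It contains $0$ and is defined by $rN$ polynomial equations, namely the vanishing of the coefficients of $s,\dots,s^N$. By the affine dimension theorem, $\dim\mathcal C\ge J-rN$.

Define
$$\gamma_t(v)=\frac{b_t(v)}{b_t(\pi_0)},\qquad u_t(v)=\frac{a_t(v)-a_t(\pi_0)\gamma_t(v)}{b_t(\pi_0)}.$$
These are again $2T$ independent linear forms. For $v\in\mathcal C$ and small $s$,
$$0=S(\pi_0+sv)-S(\pi_0)=s\sum_{t=1}^T\frac{u_t(v)}{1+s\gamma_t(v)}.$$
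Partition the indices according to the value of $\gamma_t(v)$. The functions $s\mapsto1/(1+s\gamma)$ are linearly independent for distinct $\gamma$, so the $u_t(v)$ sum to zero over each class.

A class of size $n$ thus imposes $n$ independent linear equations: $n-1$ on the $\gamma_t$ and one on the $u_t$. There are finitely many partitions, so $\mathcal C$ lies in a finite union of subspaces of codimension $T$. Hence $J-rN\le J-T$. ∎

**Proof of Theorem 5.** *Step 1: polynomial structure.* Conditioning on the $N$ values of $X_2$ expresses $F(z;\pi)$ as a homogeneous polynomial of degree $N$ in $\pi$. Its coefficients are fixed linear combinations of its values at finitely many points of the simplex, so they are $C^1$ in $z$.

Extend $F$ to $\pi\in(0,\infty)^J$ by this formula, and extend the $p_t$ linearly. Scaling $\pi$ changes neither $\hat\theta$ nor the nondegenerate zeros of $F$. It therefore suffices to prove part 1 for almost every $\pi$ in this orthant.

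Let $b_t=p_t$, let $a_t$ be its derivative in the first coordinate of $\theta$, and put $S(z,\pi)=\sum_ta_t/b_t$. Let $c_t$ be the first coordinate of $Y_t-\theta$. Up to positive factors depending only on $t$ or only on $j$, the coefficients of $\pi_j$ in $b_t$ and $a_t$ are $e^{c_t\xi_j}$ and $(c_t-\xi_j)e^{c_t\xi_j}$.

The $c_t$ are distinct. By Rolle's theorem, a nontrivial real combination of the functions $e^{c_t\xi}$ and $\xi e^{c_t\xi}$ has at most $2T-1$ real zeros. Since $J\ge2T$, the forms $a_t,b_t$ are linearly independent for every $\theta$.

*Step 2: reduction to $m+1$ equations.* By the implicit function theorem, the nondegenerate zeros $(z,\pi)$ of $F$ form a countable union of graphs of $C^1$ maps $z^*(\pi)$. Suppose that one of these satisfies $\theta^*(\pi)=\hat\theta(\pi)$ on a set $E$ of positive measure. We use the following fact.

$(*)$ If a $C^1$ function vanishes almost everywhere on $E$, then so does its gradient.

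Indeed, the zeros at which the gradient is nonzero form a $C^1$ hypersurface, which has measure zero.

The last $d-1$ coordinates of $\hat\theta$ equal those of $\bar Y$ for every $\pi$. By $(*)$, the derivative $Dz^*$ has rank at most $m+1$ almost everywhere on $E$. Along the graph we have $\partial_\pi F=-\partial_zF\,Dz^*$, so $\partial_\pi F$ and $Dz^*$ have the same kernel.

Shrink $E$, keeping its measure positive, so that their rank is a constant $r\le m+1$ and one fixed $r\times r$ minor of $\partial_\pi F$ is nonzero. Let $f$ consist of the corresponding $r$ components of $F$. Write $\pi=(\pi',\pi'')$ so that this minor is $\det\partial_{\pi'}f$. If $r=0$, then $f$ and $\pi'$ are empty.

*Step 3: passing to complex zeros.* Where the minor is nonzero, define the vector fields
$$\mathcal D_i=\partial_{\pi''_i}-\big[(\partial_{\pi'}f)^{-1}\partial_{\pi''_i}f\big]\cdot\partial_{\pi'} .$$
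They act with $z$ held fixed. At $(z^*(\pi),\pi)$ with $\pi\in E$, they lie in $\ker\partial_\pi f=\ker\partial_\pi F=\ker Dz^*$.

Every iterated derivative $H=\mathcal D_{i_1}\cdots\mathcal D_{i_k}S$ is rational in $\pi$, with coefficients that are $C^1$ in $z$. Its denominator is a product of powers of the $b_t$ and the minor, so $H$ is jointly $C^1$. If $H(z^*(\pi),\pi)=0$ almost everywhere on $E$, then $(*)$ gives
$$\partial_zH\,Dz^*+\partial_\pi H=0\quad\text{almost everywhere on }E.$$
Applying this identity to the vector $\mathcal D_i$ shows that $\mathcal D_iH$ vanishes almost everywhere on the graph over $E$. Since $S$ vanishes on that graph, induction gives a point $\pi_0\in E$ such that $S$ and all its iterated derivatives vanish at $(z_0,\pi_0)$, where $z_0=z^*(\pi_0)$.

Now freeze $z_0$. Near $\pi_0$, the complex zeros of $f(z_0;\cdot)$ form a holomorphic graph over $\pi''$. On this graph, $\mathcal D_i$ is differentiation with respect to $\pi''_i$. The restriction of $S(z_0,\cdot)$ to the graph has zero Taylor series, so it vanishes near $\pi_0$. Lemma 9 gives $T\le rN\le(m+1)N$, a contradiction. This proves part 1.

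*Step 4: the iterates.* Let $\Phi_k$ be the update direction at step $k$. The martingale $\sum_k\Gamma_k(\Phi_k-F(z_k))$ is bounded in $\mathbb L^2$, so it converges almost surely. On the event that $z_k$ converges to an interior point $z_\infty$, the projection is eventually inactive. Hence $\sum_k\Gamma_kF(z_k)$ converges almost surely on that event. Each step-size sequence has infinite sum, so $F(z_\infty)=0$. Part 2 now follows from part 1. ∎

## D Proof of Variance Control

**Proof of Proposition 7.** Since $\sigma\ge1$, the batch contains $2n$ disjoint groups of $b=\lceil7\sigma^2\rceil$ runs. From each group, form
$$\hat x_t=\prod_{l\le b}\big(1-\sigma^{-2}G^l_{2,t}\big),\qquad \hat a_t=\sigma^{-2}\sum_{i\le b}G^i_{1,t}\prod_{l<i}\big(1-\sigma^{-2}G^l_{2,t}\big).$$
With $x_t=\mathbb E\hat x_t=(1-\sigma^{-2}p_t)^b$, telescoping gives $\mathbb E\hat a_t=(1-x_t)\nabla\log p_t$. Also $\mathbb E(1-\sigma^{-2}G_{2,t})^2\le1-\sigma^{-2}$. Therefore
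$$\|\hat x_t\|_2\le e^{-7/2}<\frac1{32},\qquad \|\hat a_t\|_2\le\frac{\sigma^{-1}}{1-\sqrt{1-\sigma^{-2}}}\le2\sigma .$$

Let $H$ be the sum of all monomials of degree at most $n$ in $(x_t)_{t\in S}$. There are $\binom{2n}n\le4^n$ of them. Put
$$P=H\prod_{t\in S}(1-x_t),\qquad R_t=H\prod_{s\in S\setminus\{t\}}(1-x_s).$$
These polynomials have degrees $2n$ and $2n-1$, and the absolute values of the coefficients of each sum to at most $8^n$. Up to degree $n$, $H$ agrees with the power series $\prod_t(1-x_t)^{-1}$. So the parts of $P$ and $R_t$ of degree at most $n$ are $1$ and $\sum_{j\le n}x_t^j$, respectively.

Estimate each monomial of degree $j$ by taking one factor $\hat x$ from each of the first $j$ groups. This estimator is unbiased and has $\mathbb L^2$ norm at most $32^{-j}$. The resulting estimators satisfy
$$\|\hat P-1\|_2\le8^n32^{-n-1}\le\frac1{128},\qquad \|\hat R_t\|_2\le\frac{32}{31}+\frac1{128}<2 .$$

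Finally, set $\hat Q=\sum_{t\in S}\hat a_t\hat R_t$, with $\hat a_t$ taken from the last group, which $\hat R_t$ does not use. Independence gives $\mathbb E\hat Q=P\sum_{t\in S}\nabla\log p_t$ and $\|\hat Q\|_2\le4\sigma n$. ∎
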